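# The exact coherence consumption of an ideally controlled quantum memory under phase-symmetric qubit noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise removes superposition from a quantum memory, and error correction has to put it back. We determine the least rate at which this can be done by an ideal controller, which has unlimited qubits and classical memory, acts instantaneously and without error, and pays only for coherence-creating single-qubit gates such as the Hadamard gate. Every qubit independently undergoes the same Markovian noise, assumed to commute with conjugation by $Z$. For all such noise we give a closed formula for the number of paid gates needed per logical qubit per unit time, in the limit of many logical qubits and long storage. It equals $2/T_2-1/T_1$ for zero-temperature relaxation with dephasing, and $3\lambda/2$ for depolarization at rate $\lambda$. The lower bound covers all codes and all adaptive, non-Clifford strategies. The cost is zero for any qubit Lindbladian that creates coherence. We also find the exact capacity of a round-based version of the measurement game of Kelly et al., with random measurements and an optimal defender.

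## I. Introduction

Classical reversible gates suffice to correct bit flips. Phase errors are different, because the superposition they destroy can only be restored by an operation that creates superposition. The resource theory of coherence [1–3] makes this distinction quantitative, and suggests counting Hadamard gates as a resource [4]. It raises a question analogous to Landauer's question about work: how much coherence must a memory consume to keep one qubit for one second?

Tan, Omkar and Jeong [5] built error-correcting circuits fuelled by $|+\rangle$ states and asked whether fewer would suffice. Kelly, Poschinger, Schmidt-Kaler, Fisher and Marino [6] cast the problem as a game in which Alice protects a quantum "diary" from Eve's measurements. They proved lower bounds on the coherence that stabilizer states and codes must *hold*. For a random Clifford strategy, they also found numerically a threshold in the rate at which coherence must be *supplied*. They left open what happens when Alice has non-Clifford gates. This is a real issue, since analogous stabilizer bounds on entanglement fail for general codes [7].

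Related work treats single transmissions with incoherent codes [8], continuous-time coding without a coherence budget [9], and the energy cost of error correction [10]. To our knowledge, the optimal rate of coherence consumption has not previously been determined, even for pure dephasing. In this article we determine it for the standard models of qubit noise, assuming ideal control.

### A. The coherence cost of storage

Call a qubit Lindbladian $\mathcal L$ *phase-symmetric* if it commutes with $\rho\mapsto Z\rho Z$. Dephasing, thermal relaxation and all Pauli noise are of this kind. With $\bar x=1-x$, such a generator has the form

$$
\mathcal L(|x\rangle\langle x|)=\gamma_x\big(|\bar x\rangle\langle \bar x|-|x\rangle\langle x|\big),\qquad
\mathcal L(|1\rangle\langle 0|)=-(\Gamma+i\omega)|1\rangle\langle 0|+\mu|0\rangle\langle 1| . \tag{1}
$$

Put $\gamma=\max(\gamma_0,\gamma_1)$ and

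$$
\boxed{\ \kappa=2\Gamma-\gamma-\frac{|\mu|^2}{\gamma}\ } \tag{2}
$$

where the last term is omitted if $\gamma=0$.

Our main result, Theorem 3, is that an ideal controller needs $(\kappa+o(1))kT$ Hadamard gates to store $k$ qubits for time $T$, as $k,T\to\infty$. No code or feedback scheme does better, even with unlimited physical qubits and recycling of unused coherence. Any rate above $\kappa$ gives a lifetime exponential in $k$ at constant qubit overhead.

Two ingredients have precedents. The lower bound uses a sharp decay estimate for coherence. Complete entropic inequalities of this type are studied in Ref. [11], and Wilde proved one for products of pure dephasing channels [12, Theorem 9.2]; we claim no novelty for that case of the estimate. The protocol uses pulse-position encoding, familiar from the theory of capacity per unit cost [13, 14]. Our contributions are the exponent (2) for general phase-symmetric noise and a protocol that attains it when every Hadamard gate, including those used for syndrome readout, is counted.

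### B. The value of the measurement game

Suppose that in each round Eve independently measures each of $L$ qubits, in the classical basis with probability $a>0$ and in a conjugate Pauli basis with probability $b$. Alice learns the results and may use $rL$ Hadamard gates per round. Theorem 5 shows that the optimal number of logical qubits per site is

$$
Q=(1-a-b)\min\Big\{1,\frac{r+b}{a}\Big\}. \tag{3}
$$

At $r=0$, this function has a kink on a critical line found in Ref. [6] for random circuits.

Section II sets up the model. Section III treats phase-symmetric noise, and Section IV treats noise that supplies coherence, including the game. Longer proofs are in the appendices.

## II. Coherence in noisy quantum dynamics

### A. Resource theory of coherence

Our classical basis is the $Z$ eigenbasis (Ref. [6] uses $X$). Logarithms are in base 2, and $h_2$ is the binary entropy.

Alice's system $A$ consists of finitely many qubits and a finite noiseless classical memory. She has no access to a reference system $R$. Let $\Delta$ dephase all of $A$. We use the relative entropy of coherence in its version with a reference [15],

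$$
C(\rho_{RA})=S(\Delta\rho)-S(\rho)=D(\rho\|\Delta\rho).
$$

It equals the average of its values conditioned on the classical memory.

A *free operation* is any channel on $A$, possibly changing its size, that maps diagonal states to diagonal states [1]. This includes destructive measurements in arbitrary bases. A *paid gate* is any single-qubit unitary. The memory may determine which gate is applied, where, and whether one is applied at all.

The lower bounds allow all of these. The protocols use only Hadamard gates and the following *elementary operations*, each of which may depend on the memory:

- preparing $|0\rangle$, discarding qubits, and tossing coins;
- measuring $Z$;
- permuting basis states and applying diagonal unitaries.

### B. Storage as an information game

Alice starts with her halves of $k$ Bell pairs shared with $R$. A *strategy of duration $T$* is a finite sequence of instantaneous free operations, instantaneous paid gates, and waits of total length $T$. The schedule of waits is fixed but may be arbitrarily fine. During a wait of length $t$, every qubit undergoes $e^{t\mathcal L}$.

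We write $N$ for the expected number of paid gates and $F$ for the final overlap with the original Bell pairs. In lower bounds, Alice may finish with an arbitrary decoding channel at no charge. Our protocols do not use this allowance.

**Definition.** The *coherence cost* $\mathsf c(\mathcal L)$ is the infimum of all $r$ for which there is a sequence of strategies with $k\to\infty$, $T\to\infty$, $F\to1$ and $N\le rkT$.

**Lemma 1.** *(i) Free operations do not increase $C$. (ii) A paid gate increases $C$ by at most the probability that it is applied. (iii) If some channel on $A$ takes $\rho$ to a state with overlap $F$ with the $k$ Bell pairs, then $C(\rho)\ge Fk-1$.*

*Proof.* (i) If $\sigma=\Delta\sigma$, then $D(\rho\|\sigma)=C(\rho)+D(\Delta\rho\|\sigma)\ge C(\rho)$. A free operation $\Lambda$ maps $\Delta\rho$ to such a $\sigma$. Hence $C(\Lambda\rho)\le D(\Lambda\rho\|\Lambda\Delta\rho)\le C(\rho)$.

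(ii) Condition on the memory. Let the gate take $\rho$ to $\rho'$, and let $\Delta'$ dephase all the other qubits. Dephasing one qubit is a mixture of two unitaries, so

$$S(\Delta\rho')\le S(\Delta'\rho')+1=S(\Delta'\rho)+1\le S(\Delta\rho)+1 .$$

Also $S(\rho')=S(\rho)$.

(iii) The channel takes $\Delta\rho$ to a separable state, whose overlap with the Bell pairs is at most $2^{-k}$. Data processing under the test for the Bell pairs gives $C(\rho)\ge Fk-h_2(F)$. $\square$

## III. Coherence consumed under Markovian noise

### A. The rate at which coherence is lost

No encoding can slow the loss of coherence below the rate $\kappa$.

**Theorem 2.** *Let $\mathcal L$ be phase-symmetric. For any number $L$ of qubits, any reference system and any joint state $\rho$,*

$$
C\big((e^{t\mathcal L})^{\otimes L}\rho\big)\le e^{-\kappa t}\,C(\rho).
$$

The proof is in Appendix A. The next theorem implies that the exponent cannot be increased.

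### B. The exact cost

**Theorem 3.** *Let $\mathcal L$ be phase-symmetric. Then $\mathsf c(\mathcal L)=\kappa$. More precisely:*

*(a) Every strategy satisfies*

$$
N+k\ \ge\ (1+\kappa T)(Fk-1). \tag{4}
$$

*(b) For every $\epsilon>0$ there are constants $\tau,c_0,K>0$ with the following property. For all large $k$ and every multiple $T$ of $\tau$, some strategy made of elementary operations and at most $(\kappa+\epsilon)kT$ Hadamard gates achieves*

$$F\ge 1-(T/\tau)e^{-c_0k}.$$

*It uses at most $Kk$ qubits and at most $K$ waits in each period $\tau$.*

*Proof of (a).* Initially $C=k$. At every stage $C\ge Fk-1$, by Lemma 1(iii) applied to the rest of the strategy. By Theorem 2, a wait of length $t$ that ends with coherence $C'$ has lost at least

$$(e^{\kappa t}-1)C'\ge\kappa t\,C'\ge \kappa t(Fk-1).$$

The other steps add at most $N$ in total. Therefore $Fk-1\le k+N-\kappa T(Fk-1)$. $\square$

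In particular, a supply rate $r<\kappa$ limits the asymptotic fidelity to $r/\kappa$.

### C. How Alice reaches the bound

Part (b) is proved in Appendix C. The idea is simplest for pure dephasing.

Store $m$ qubits in the position of a single 1 among $2^m$ sites. After time $\tau$, every off-diagonal element has been multiplied by the same factor $\theta=e^{-2\tau/T_2}$. The whole register is therefore intact with probability $\theta$ and fully dephased otherwise. A number of test qubits independent of $m$ reveals, with high probability, which case occurred. An outer code then replaces each lost register using about $m$ fresh $|+\rangle$ states. The cost per surviving qubit is $(1-\theta)/\theta\approx2\tau/T_2$.

Bit flips create two obstacles.

First, the empty sites flip exponentially more often than Alice can afford to use Hadamard gates. She undoes the flips as they occur, using classical gates and a Hamming syndrome. The syndrome is short enough to be protected at negligible cost.

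Second, the record of flips carries information about the position of the 1, and so distorts the stored amplitudes. Alice spreads each logical position over a block of sites. The distortion then averages out within each block, and she removes what remains with a number of Hadamard gates independent of $m$. If the empty sites are kept in the *less* stable basis state, the survival probability of the register approaches $e^{-\kappa\tau}$.

### D. Applications

Let $\gamma_\downarrow\ge\gamma_\uparrow$ be the decay and excitation rates, with $1/T_1=\gamma_\downarrow+\gamma_\uparrow$. Equation (2) gives the following costs.

| Noise | Hadamard gates per logical qubit per unit time |
|---|---|
| Pure dephasing | $2/T_2$ |
| Thermal relaxation with dephasing | $2/T_2-\gamma_\downarrow$ |
| The same at zero temperature | $2/T_2-1/T_1$ |
| Pauli noise, $\sum_\alpha g_\alpha(\sigma_\alpha\rho\sigma_\alpha-\rho)$ | $4g_z+4g_xg_y/(g_x+g_y)$ |
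| Depolarization, $\lambda(I/2-\rho)$ | $3\lambda/2$ |

Amplitude damping, for which $T_2=2T_1$, has cost zero, although it destroys all the coherence of an unattended qubit. The depolarizing cost is obtained without knowing the quantum capacity of the depolarizing channel.

For comparison, consider a capacity-achieving phase-flip code corrected at intervals $\tau$. It uses $h_2(q)/(1-h_2(q))$ fresh $|+\rangle$ states per logical qubit per period, where $q=(1-e^{-\tau/T_2})/2$. At the best $\tau$ this is about $3.8/T_2$ per unit time, and standard readout takes as many Hadamard gates again.

## IV. Noise that supplies coherence

### A. Coherence-generating Lindbladians

Some hypothesis on the noise is needed in Theorem 3, because Alice can collect coherence from idle qubits. Let $\bar{\mathcal L}(\rho)=\frac12[\mathcal L(\rho)+Z\mathcal L(Z\rho Z)Z]$, which is phase-symmetric.

**Theorem 4.** *Every qubit Lindbladian satisfies $\mathsf c(\mathcal L)\le\kappa(\bar{\mathcal L})$. If $\mathcal L(|x\rangle\langle x|)$ is not diagonal for some $x$, then $\mathsf c(\mathcal L)=0$.*

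The proof, in Appendix D, uses many spare qubits. When the number of qubits is fixed, collecting coherence and storing information must be balanced. The measurement game lets us compute that balance.

### B. Optimal play against random measurements

The game has $T$ rounds. In each, Alice applies free operations and paid gates, using temporary ancillas if she wishes, and is left with exactly $L$ qubits. Eve treats these independently. She measures $Z$ with probability $a>0$, measures $X$ or $Y$ with total probability $b$, and does nothing with probability $u=1-a-b$. Alice learns the locations, bases and outcomes.

Her budget is $N\le rLT+L$, where the last term pays for the first encoding. Let $Q$ be the supremum of $\liminf k/L$ over sequences of strategies with $L,T\to\infty$ and $F\to1$.

**Theorem 5.** *The capacity $Q$ is given by Eq. (3). Every strategy satisfies*

$$
Fk-1\le\min\Big\{uL,\ \frac ua\Big(bL+\frac{N+k}{T}\Big)\Big\}. \tag{5}
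$$

*Every rate below $Q$ is achieved by a Clifford strategy with error $e^{-\Omega(L)}$ per round.*

The proof is in Appendix E. Non-Clifford gates therefore cannot replace coherence at the level of this capacity.

The parameters correspond to those of Ref. [6] through $a=p_mp_x$, $b=p_m(p_y+p_z)$ and $r=p_R$. With no paid gates, $Q$ leaves its unconstrained value $u$ precisely at $p_x=p_y+p_z$. On this line the random strategy of Ref. [6] was observed to lose its capacity. An optimal Alice instead keeps the fraction $(p_y+p_z)/p_x$ of the unconstrained value. She shrinks her code and uses the other qubits to collect the coherence that Eve's $X$ and $Y$ measurements create.

## V. Discussion and outlook

For phase-symmetric qubit noise and ideal control, the slowest possible decay rate of coherence equals the least rate at which a memory must consume it. Equation (2) gives both.

### A. Generality

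The bound (4) also holds for local circuits and for gates with Pauli faults, since these are special cases of our strategies. The matching protocol needs perfect, fast, nonlocal control. Its qubit overhead and control frequency are independent of $k$ and $T$, but become very large as $\epsilon\to0$.

Theorems 3 and 4 determine the cost for every qubit Lindbladian outside one family. This family consists of the generators that preserve diagonal states but are not phase-symmetric. For them we have only the upper bound $\kappa(\bar{\mathcal L})$.

### B. Future directions

The protocol of Theorem 3 uses non-Clifford gates, and we have not determined the best rate for Clifford strategies. The tradeoff between coherence consumption and qubit overhead is also open for Markovian noise. For qudits, one can ask whether the cost still equals the optimal decay exponent of $C$.

## Appendix A: Proof of Theorem 2

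Let $\Delta_i$ dephase qubit $i$. For positive operators of any trace, put $C_i(\rho)=S(\Delta_i\rho)-S(\rho)$, where $S(\rho)=-\operatorname{tr}\rho\log\rho$. Since $C_i(\rho)=D(\rho\|\Delta_i\rho)$, this function is nonnegative, homogeneous and convex, hence subadditive. It is invariant under $X_i$ and under diagonal unitaries on qubit $i$.

**Lemma 6** (pure dephasing; cf. [12]). *Let $\sigma=\Delta_i\rho$ and $Y=\rho-\sigma$. For $0\le\eta\le1$, we have $C_i(\sigma+\eta Y)\le\eta^2C_i(\rho)$.*

*Proof.* By continuity we may assume $\rho>0$. The function $\phi(\eta)=S(\sigma)-S(\sigma+\eta Y)$ is even on $[-1,1]$, because conjugation by $Z_i$ changes the sign of $Y$. Differentiating twice gives

$$
\phi''(\eta)\ln2=\int_0^\infty\operatorname{tr}\big[((\sigma+\eta Y+s)^{-1}Y)^2\big]ds=\int_0^\infty\sum_j\frac{\lambda_j(s)^2}{(1+\eta\lambda_j(s))^2}\,ds,
$$

where $\lambda_j(s)\in(-1,1)$ are the eigenvalues of $(\sigma+s)^{-1/2}Y(\sigma+s)^{-1/2}$. Thus $\phi''$ is convex and even, so it is nondecreasing on $[0,1]$. As $\phi(0)=\phi'(0)=0$,

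$$\phi(\eta)=\eta^2\int_0^1(1-v)\phi''(\eta v)\,dv\le\eta^2\phi(1).\qquad\square$$

For a $2\times2$ matrix $G$, let $G\circ\rho$ denote multiplication of the $(x,y)$ block of $\rho$ on the given qubit by $G(x,y)$.

Let $\mathcal N$ be a qubit channel commuting with conjugation by $Z$. Split each Kraus operator into diagonal and antidiagonal parts. The symmetry cancels the cross terms, leaving

$$
\mathcal N(\rho)=G_0\circ\rho+X(G_1\circ\rho)X, \tag{6}
$$

with $G_0,G_1\ge0$ and $G_0(x,x)+G_1(x,x)=1$.

**Lemma 7.** *If $\mathcal N$ acts on qubit $i$, then*

$$
C_i(\mathcal N\rho)\le\vartheta\,C_i(\rho),\qquad \vartheta=1-\sum_{e:\,G_e\ne0}\frac{\det G_e}{\max_xG_e(x,x)} .
$$

*Proof.* For $w=(w_0,w_1)\ge0$, let $K_w=\operatorname{diag}(\sqrt{w_0},\sqrt{w_1})$ and $J(w)=C_i(K_w\rho K_w)$. Purify $\rho$ by a system $E$, and let $\rho_{E,x}$ be the unnormalized state of $E$ when qubit $i$ has value $x$. Then

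$$
J(w)=S(w_0\rho_{E,0})+S(w_1\rho_{E,1})-S(w_0\rho_{E,0}+w_1\rho_{E,1}).
$$

This is a conditional entropy, so it is concave in $w$. It is also homogeneous and nonnegative, hence superadditive and nondecreasing. With $w^e=(G_e(0,0),G_e(1,1))$, it follows that

$$
J(w^0)+J(w^1)\le C_i(\rho),\qquad J(w^e)\ge\big(\min_xw^e_x\big)\,C_i(\rho).
$$

Up to a diagonal unitary, $G_e\circ\rho$ is obtained from $K_{w^e}\rho K_{w^e}$ by multiplying the off-diagonal blocks by $\eta_e=|G_e(1,0)|/\sqrt{w^e_0w^e_1}$. We set $\eta_e=0$ if the denominator vanishes. Subadditivity and Lemma 6 give

$$
C_i(\mathcal N\rho)\le\sum_e\eta_e^2J(w^e)\le\Big[1-\sum_e(1-\eta_e^2)\min_xw^e_x\Big]C_i(\rho).
$$

The bracket equals $\vartheta$. $\square$

*Proof of Theorem 2.* Let $\Delta_{<i}$ dephase qubits $1,\dots,i-1$. Telescoping gives $C(\rho)=\sum_iC_i(\Delta_{<i}\rho)$. The noise commutes with every $\Delta_j$, and channels on other qubits do not increase $C_i$. Hence

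$$
C(\mathcal N^{\otimes L}\rho)\le\sum_iC_i(\mathcal N_i\Delta_{<i}\rho)\le\vartheta\,C(\rho).
$$

For $\mathcal N=e^{t\mathcal L}$, Eq. (1) gives, up to $O(t^2)$,

$$
G_0(x,x)=1-\gamma_xt,\quad G_0(1,0)=1-(\Gamma+i\omega)t,\quad G_1(x,x)=\gamma_xt,\quad G_1(1,0)=\mu t . \tag{7}
$$

Therefore

$$
1-\vartheta=(2\Gamma-\gamma_0-\gamma_1)t+\frac{\gamma_0\gamma_1-|\mu|^2}{\gamma}\,t+O(t^2)=\kappa t+O(t^2).
$$

If $\gamma=0$, then $G_1=0$ and the second term is absent. The expansion also shows that $\kappa\ge0$. Dividing a wait into $s$ equal parts and letting $s\to\infty$ proves the theorem. $\square$

## Appendix B: Two coding lemmas

Both lemmas adapt standard coding arguments to keep count of Hadamard gates.

**Lemma 8.** *Using $c$ copies of $|+\rangle$ and elementary Clifford operations, Alice can randomly encode $k$ qubits into $n$ with the following property. Let $V_Z,V_\perp$ be disjoint sets of sites, chosen independently of the encoding. Suppose that $V_Z$ is measured in $Z$ and each site of $V_\perp$ in $X$ or $Y$, and that Alice learns the sets, bases and outcomes. Then elementary Clifford operations recover the input exactly, except with probability at most*

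$$2^{k+c-n+|V_\perp|}+2^{|V_Z|-c}.$$

*Proof.* Draw a uniform binary $n\times(k+c)$ matrix $B$. Write its rows in $V_Z$ as $(B_1\ B_2)$, where $B_2$ has $c$ columns. By a union bound over linear dependencies, the following hold except with the stated probability:

- the rows outside $V_\perp$ have rank $k+c$;
- $B_2$ has a right inverse $B_2'$.

Assume both. Then $B$ is injective, and Alice can encode $|x\rangle\mapsto2^{-c/2}\sum_y|B(x,y)\rangle$.

The measurements on $V_\perp$ multiply each term by a constant and a known phase. The other qubits still determine $(x,y)$, so Alice maps them back to $|x,y\rangle$. She removes the phase by computing the relevant parities, applying phase gates to them, and uncomputing.

The outcome $z$ on $V_Z$ restricts the sum to $B_1x+B_2y=z$. After the permutation $y\mapsto y+B_2'(B_1x+z)$, the second register is the uniform superposition over $\ker B_2$ for every $x$. She discards it. $\square$

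A CSS code with $c$ independent $X$-type checks is encoded by $c$ Hadamard gates and a CNOT circuit. It is decoded by reversing the circuit, measuring $Z$ on the ancillas and applying a Pauli correction. A full cycle costs $2c$ Hadamard gates.

We use the following consequence of the Calderbank–Shor bound [16]. For small fixed $\xi>0$ and every large even $n$, some CSS code of length $n$ with at most $3h_2(4\xi)n$ checks corrects all errors of weight at most $2\xi n$.

**Lemma 9.** *Fix $\tau>0$ and $g\ge0$. Suppose that for every $\xi>0$ there is a strategy of duration $\tau$ on some number $k_*$ of qubits that uses elementary operations and at most $(g+\xi)k_*$ Hadamard gates, and returns each individual Bell pair with infidelity at most $\xi$.*

*Then, for every $g'>g$ and all large $k$, there is a strategy of duration $\tau$ on $k$ qubits that uses elementary operations and at most $g'k$ Hadamard gates, and acts as the identity except with probability $e^{-\Omega(k)}$. It uses $O(k)$ qubits and $O(1)$ waits.*

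*Proof.* Conjugate the given strategy by a uniformly random Pauli operator. This dephases its Choi state in the Bell basis. The result is a Pauli channel in which each qubit has an error with probability at most $\xi$.

Run an even number $v$ of independent copies in parallel. By Hoeffding's inequality, at most $2\xi vk_*$ qubits have errors, except with probability $e^{-2\xi^2v}$. Protect the input with the CSS code above, taking the least $v$ for which $(1-3h_2(4\xi))vk_*\ge k$. The number of Hadamard gates per logical qubit is at most

$$
\frac{g+\xi+6h_2(4\xi)}{1-3h_2(4\xi)}+o(1).
$$

This is below $g'$ for a sufficiently small fixed $\xi$. $\square$

## Appendix C: Proof of Theorem 3(b)

Exchanging the labels 0 and 1 if necessary, assume $\gamma_0=\gamma\ge\gamma_1$. Fix $\tau>0$ and put $\theta=e^{-\kappa\tau}$.

### 1. Undoing bit flips as they occur

Define a single-qubit instrument $\mathcal W$ with outcomes $\nu=0,1,2,\dots$ and operations $\rho\mapsto W_\nu\circ\rho$, where $W_\nu$ is Hermitian and

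$$
W_\nu(x,x)=e^{-\gamma_x\tau}\frac{(\gamma_x\tau)^\nu}{\nu!},\qquad W_\nu(1,0)=e^{-(\Gamma+i\omega)\tau}\frac{(\mu\tau)^\nu}{\nu!}. \tag{8}
$$

It describes a qubit whose flips are counted and immediately reversed. The next proof exhibits $W_\nu$ as a limit of positive semidefinite matrices.

**Lemma 10.** *There are strategies of duration $\tau$ on $L$ input qubits, made of elementary operations and $O(\log^2L)$ Hadamard gates, whose diamond-norm distance from $\mathcal W^{\otimes L}$ tends to zero as $L\to\infty$.*

*Proof.* First consider inputs supported on a set $\mathcal K\subset\{0,1\}^{L'}$ of minimum Hamming distance at least 3. Divide $\tau$ into $s$ equal waits. By Eq. (6), one wait acts as

$$
\rho\mapsto\sum_{e\in\{0,1\}^{L'}}X^e(G_e\circ\rho)X^e,\qquad G_e=\bigotimes_iG_{e_i}.
$$

Each $G_e\circ\rho$ is supported on $\mathcal K$, and the sets $\mathcal K+e$ with $|e|\le1$ are disjoint. After the wait, Alice measures which of these sets, if any, contains the string. She records $e$ and applies $X^e$. These are elementary operations.

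By Eq. (7), the terms with $|e|\ge2$ form a completely positive map of norm $O(L'^2/s^2)$. The step is therefore within $O(L'^2/s^2)$ of the instrument $\{\rho\mapsto G_e\circ\rho\}_e$. That instrument preserves support on $\mathcal K$, so the total error over $s$ steps is $O(L'^2/s)$.

Keep only the total number of flips at each site. The ideal steps then act on a site with count $\nu$ by the matrix with entries

$$
\binom s\nu G_1(x,y)^\nu G_0(x,y)^{s-\nu}.
$$

By Eq. (7), these converge to $W_\nu(x,y)$ as $s\to\infty$. They are bounded by $\mathrm{const}^\nu/\nu!$, so the convergence is summable over $\nu$ and holds in diamond norm. Thus, on inputs supported on $\mathcal K$, Alice implements $\mathcal W^{\otimes L'}$ to any accuracy with no Hadamard gates.

Now take an arbitrary input on $L$ qubits. Let $d=\lceil\log(L+1)\rceil$ and label the sites by distinct nonzero vectors of $\mathbb F_2^d$. Alice coherently computes the Hamming syndrome, which is the sum of the labels of the sites holding a 1. She encodes each syndrome bit $y$ in a Shor-type code [17],

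$$
|y\rangle\mapsto2^{-d}\sum_{x_1\oplus\cdots\oplus x_{2d+1}=y}|x_1x_1x_1\rangle\cdots|x_{2d+1}x_{2d+1}x_{2d+1}\rangle .
$$

Two distinct strings in the joint support either differ on a whole triple, or have distinct data parts with equal syndromes. In both cases they differ in at least three places. The first part of the proof therefore applies, and we choose $s$ so that its error is at most $1/L$.

Discard the counts on the auxiliary sites. Each triple then has its off-diagonal element multiplied by $\zeta^3$, where

$$\zeta=\sum_\nu W_\nu(1,0)=e^{(\mu-\Gamma-i\omega)\tau}\neq0 .$$

After a known phase is removed, this is a phase flip of probability $(1-|\zeta|^3)/2<1/2$, independently on each triple. Decoding the phase repetition codes restores all $d$ syndrome qubits, except with probability $d\,e^{-\Omega(d)}$.

Since $\mathcal W^{\otimes L}$ has diagonal Kraus operators, it commutes with computing the syndrome. Alice can therefore uncompute the syndrome. She has used $4d^2$ Hadamard gates. $\square$

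### 2. A register that survives with probability $\theta$

**Lemma 11.** *There are numbers $\delta_\ell\to0$ as $\ell\to\infty$, independent of $m$, with the following property. Using $\mathcal W$ on $2^{m+\ell}$ sites, elementary operations and $3\ell$ Hadamard gates, Alice can realize a probabilistic mixture of three operations on $m$ qubits:*

1. *a $Z$ measurement of all $m$ qubits, announced to her, with probability at most $1-\theta$;*
2. *unannounced complete dephasing, with probability $\delta_\ell$;*
3. *the identity, with the remaining probability.*

*Proof.* Put $M=2^\ell$. Alice appends $|+\rangle^{\otimes\ell}$. She maps each $|j,h\rangle$, with $j\in\{0,1\}^m$ and $h\in\{0,1\}^\ell$, to the string whose only 1 is at site $(j,h)$. She applies $\mathcal W$ to every site and inverts the map.

Let $P(\nu)=W_\nu(0,0)$. Since $\gamma_0\ge\gamma_1$, we have $W_\nu=0$ whenever $P(\nu)=0$. For the other values of $\nu$, set

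$$
f_\nu=\frac{W_\nu(1,0)}{P(\nu)},\qquad q_\nu=\frac{W_\nu(1,1)}{P(\nu)}-|f_\nu|^2\ge0 .
$$

Let $\mathbb E$ denote expectation over independent counts with law $P$. Summing the series from Eq. (8) gives

$$
\mathbb E|f_\nu|^2=\exp\!\big[(-2\Gamma+\gamma+|\mu|^2/\gamma)\tau\big]=\theta,\qquad\mathbb E\,q_\nu=1-\theta , \tag{9}
$$

with the same convention as in Eq. (2) when $\gamma=0$.

Write $i=(j,h)$ and $\Pi_i=|i\rangle\langle i|$. The operation belonging to the record $(\nu_i)$ is $\prod_iP(\nu_i)$ times

$$
\rho\mapsto K\rho K^\dagger+\sum_iq_{\nu_i}\Pi_i\rho\Pi_i,\qquad K=\sum_if_{\nu_i}\Pi_i . \tag{10}
$$

Indeed, relative to that product, $|i\rangle\langle i'|$ is multiplied by $f_{\nu_i}\overline{f_{\nu_{i'}}}$ if $i\ne i'$, and by $W_{\nu_i}(1,1)/P(\nu_i)$ if $i=i'$.

Define unit vectors $\chi_j$ by

$$
K|j\rangle|+\rangle^{\otimes\ell}=\sqrt{\alpha_j}\,|j\rangle|\chi_j\rangle,\qquad\alpha_j=\frac1M\sum_h|f_{\nu_{j,h}}|^2,
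$$

taking $\chi_j=|+\rangle^{\otimes\ell}$ if $\alpha_j=0$. Alice knows the record. She applies a unitary $\sum_j|j\rangle\langle j|\otimes V_j$ with $V_j|\chi_j\rangle=|0^\ell\rangle$.

This takes $2\ell$ Hadamard gates, by the method of uniformly controlled rotations [18]. A diagonal gate first makes all amplitudes of every $\chi_j$ nonnegative. The $\ell$ qubits are then rotated to $|0\rangle$ one at a time, by $Y$ rotations whose angles depend on $j$ and on the remaining bits. Each such rotation is a product of diagonal gates and two Hadamard gates on its target.

Alice now measures $h$. If $h\ne0^\ell$, she also measures $j$ and counts this as an announced measurement. Only the second term of Eq. (10) contributes to this outcome.

On the outcome $h=0^\ell$, the Kraus operators on the $m$ qubits are

$$
\sum_j\sqrt{\alpha_j}\,|j\rangle\langle j|\qquad\text{and}\qquad\sqrt{q_{\nu_{j,h}}/M}\;\overline{\chi_j(h)}\;|j\rangle\langle j|\quad\text{for each }(j,h).
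$$

Sum over the records. The $\alpha_j$ are independent and identically distributed. Hence every off-diagonal element is multiplied by the same number $\theta_\ell$, and every diagonal element by $\theta+\beta_\ell$, where

$$
\theta_\ell=\big(\mathbb E\sqrt{\alpha_j}\big)^2\le\theta,\qquad\beta_\ell=\mathbb E\big[q_{\nu_{j,h}}|\chi_j(h)|^2\big].
$$

By symmetry these do not depend on $j$, $h$ or $m$. The instrument is therefore the stated mixture, with probabilities $1-\theta-\beta_\ell$, $\ \delta_\ell=\theta+\beta_\ell-\theta_\ell$, and $\theta_\ell$.

As $\ell\to\infty$, the law of large numbers and Eq. (9) give $\alpha_j\to\theta>0$ almost surely and in mean. Thus $\theta_\ell\to\theta$. Also $|\chi_j(h)|^2=|f_{\nu_{j,h}}|^2/(M\alpha_j)\to0$ almost surely, and this quantity is at most 1. Since $q_\nu$ is integrable, dominated convergence gives $\beta_\ell\to0$. $\square$

### 3. Assembly

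Fix $0<\xi<\theta/4$. Form a block of $w$ registers from Lemma 11, holding $n=wm$ qubits. Apply Lemma 8 to it with $V_\perp=\varnothing$, using

$$
c=\lceil(1-\theta+2\xi)n\rceil\ \text{ copies of }|+\rangle,\qquad k_1=\lfloor(\theta-3\xi)n\rfloor\ \text{ data qubits}.
$$

At most $(1-\theta+\xi)w$ registers are measured, except with probability $e^{-2\xi^2w}$. The block thus returns its data exactly, except with probability at most

$$
e^{-2\xi^2w}+w\delta_\ell+3\cdot2^{-\xi n}.
$$

It uses $c+3\ell w$ Hadamard gates.

Choose $w$, then $\ell$, then $m$ sufficiently large. The failure probability is then at most $\xi$, the Hadamard count is at most $(1-\theta+3\xi)n$, and $k_1\ge(\theta-4\xi)n$.

Take $v$ such blocks, and realize all their uses of $\mathcal W$ together by Lemma 10, with $L=vw2^{m+\ell}$. For large $v$, this adds error at most $\xi$ and uses $O(\log^2L)\le\xi vn$ further Hadamard gates.

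The result is a strategy of duration $\tau$ under the actual noise. It returns each Bell pair with infidelity at most $2\xi$, and its Hadamard count per data qubit is at most

$$\frac{1-\theta+4\xi}{\theta-4\xi}.$$

Since $\xi$ is arbitrary, Lemma 9 applies with $g=(1-\theta)/\theta=e^{\kappa\tau}-1$.

Choose $\tau$ so small that $e^{\kappa\tau}-1<(\kappa+\epsilon)\tau$, and take $g'=(\kappa+\epsilon)\tau$. Repeating the resulting strategy $T/\tau$ times and taking a union bound proves Theorem 3(b). $\square$

## Appendix D: Proof of Theorem 4

In each short wait of Lemma 10, let Alice conjugate each qubit by $Z$ independently with probability $1/2$. The averaged channel commutes with conjugation by $Z$ and equals $\mathrm{id}+t\bar{\mathcal L}+O(t^2)$. Equations (6) and (7) hold for it with the parameters of $\bar{\mathcal L}$. Appendix C uses nothing else about the noise, so $\mathsf c(\mathcal L)\le\kappa(\bar{\mathcal L})$.

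Now suppose $\mathcal L(|x\rangle\langle x|)$ is not diagonal. Fix a small $\tau$ for which $\sigma=e^{\tau\mathcal L}(|x\rangle\langle x|)$ has $\sigma_{01}\ne0$, and put

$$p=\frac{|\sigma_{01}|^2}{\sigma_{00}\sigma_{11}}\in(0,1].$$

We show that copies of $\sigma$ yield $|+\rangle^{\otimes c}$, with failure probability at most $\xi$, using a number of Hadamard gates independent of $c$.

Take $2^{c+\ell'}$ copies and measure their total Hamming weight, which is an elementary operation. With positive probability the weight is 1. In that sector, all diagonal entries are equal, and every off-diagonal entry is $p$ times a diagonal one. Writing the position of the 1 in binary therefore gives the state

$$
p\,(|+\rangle\langle+|)^{\otimes(c+\ell')}+(1-p)\,I/2^{c+\ell'} .
$$

With enough copies of $\sigma$, Alice obtains $J$ such states except with probability $\xi/2$. She applies Hadamard gates to $\ell'$ qubits of each and measures those qubits. She keeps the remaining $c$ qubits of the first state that gives only zeros.

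The pure component always passes this test, and the mixed component passes with probability $2^{-\ell'}$. The total failure probability is at most

$$\xi/2+(1-p)^J+J2^{-\ell'}.$$

This is at most $\xi$ for suitable $J$ and $\ell'$ depending only on $p$ and $\xi$. The procedure uses $J\ell'$ Hadamard gates.

Use it to supply the $c$ states $|+\rangle$ of each block in Appendix C.3, taking $m$ so large that $J\ell'\le\xi n$. The infidelity per pair and the Hadamard count per data qubit are now both $O(\xi)$.

Each block gets its copies of $\sigma$ from its own spare qubits, left idle during the preceding period. The copies of the strategy in Lemma 9 therefore remain independent, and its proof applies with $g=0$. In the first period Alice uses $O(k)$ Hadamard gates instead, which is negligible as $T\to\infty$. Hence $\mathsf c(\mathcal L)=0$. $\square$

## Appendix E: Proof of Theorem 5

### 1. Upper bound on the capacity

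Let $C_t$ be the coherence just before Eve's move in round $t$. Let $D_t$ be the coherence just after it, with the measured qubits removed and their records kept. Put $D_0=k$, and let $N_t$ be the expected number of paid gates in round $t$.

Given the record, the measured qubits are in known pure states. Each has coherence 0 if it was measured in $Z$, and 1 otherwise. Lemma 1 gives

$$
C_t\le D_{t-1}+bL+N_t . \tag{11}
$$

A channel on Alice's side can recreate the removed qubits from the record, so $D_t\ge Fk-1$ by Lemma 1(iii). Also $D_t\le uL$, the expected number of unmeasured qubits.

We claim that

$$
D_t\le\frac{u}{a+u}\,C_t . \tag{12}
$$

Condition on Alice's memory and purify the state by a system $E$. For a set $V$ of sites, let $Z_V$ be the outcome of measuring $Z$ on $V$. The coherence equals the conditional entropy $H(Z_{\{1,\dots,L\}}|E)$ [19].

Let $U$ be the unmeasured sites, $V_Z$ the sites measured in $Z$, and $O$ the outcomes on the other sites. Given all outcomes, the state of $R$, $U$ and $E$ is pure. For a fixed measurement pattern, the remaining coherence is therefore

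$$H(Z_U|E,Z_{V_Z},O)\le H(Z_U|E,Z_{V_Z}).$$

We now argue as in the proof of Shearer's entropy inequality. Condition on $V=U\cup V_Z$. The chain rule and strong subadditivity give

$$
H(Z_U|E,Z_{V_Z})\le\sum_{i\in U}H\big(Z_i\,\big|\,E,Z_{V\cap\{1,\dots,i-1\}}\big).
$$

Each $i\in V$ lies in $U$ with probability $u/(a+u)$. The right side thus has mean $\frac u{a+u}H(Z_V|E)$. Since $H(Z_V|E)\le H(Z_{\{1,\dots,L\}}|E)$, Eq. (12) follows.

Equations (11) and (12) give $aD_t\le u(D_{t-1}-D_t+bL+N_t)$. Summing over $t$,

$$aT(Fk-1)\le u(k+bLT+N).$$

Together with $Fk-1\le uL$, this proves Eq. (5) and the upper bound in Eq. (3).

### 2. A matching strategy

We may assume $u>0$ and $r+b>0$. Fix $0<\varphi<\min\{1,(r+b)/a\}$, and set

$$
n=\lfloor\varphi L\rfloor,\qquad c=\lceil(a+2\xi)n\rceil,\qquad k=\lfloor(u-4\xi)n\rfloor .
$$

For small $\xi>0$ and large $L$, we have $c\le L$ and $c\le\lfloor rL\rfloor+(b-\xi)L$.

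In each round Alice encodes the diary into $n$ sites by Lemma 8 and sets the other sites to $|0\rangle$. By Hoeffding's inequality, the following hold except with probability $e^{-\Omega(L)}$:

- at most $(a+\xi)n$ code sites are measured in $Z$;
- at most $(b+\xi)n$ code sites are measured in $X$ or $Y$;
- at least $(b-\xi)L$ of all the sites are measured in $X$ or $Y$.

Lemma 8 then recovers the diary except with probability $3\cdot2^{-\xi n}$, without using the qubits measured in $X$ or $Y$. Diagonal Clifford gates turn each of those qubits into $|+\rangle$. Together with at most $\lfloor rL\rfloor$ Hadamard gates, they provide the $c$ copies needed for the next round.

The first encoding uses $c\le L$ Hadamard gates, so the budget is met. Letting $\xi\to0$ and $\varphi\to\min\{1,(r+b)/a\}$ completes the proof. $\square$
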